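# How Far Is Sending to All from Optimal When Each Request Can Use Only a Few Servers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah, Lee and Ramchandran studied systems in which a request needs any $k$ of $n$ servers. For memoryless service and free removal of jobs, they found it optimal to send each request to all servers, first-come first-served (FCFS). They asked what happens when each request can use only $m<n$ of the servers.

We consider Poisson arrivals, uniformly random sets of $m>k$ eligible servers, and i.i.d. light-everywhere (new-better-than-used) service times that the scheduler does not see in advance. Fixing $m$ and $k$, we let $n\to\infty$ and then let the load $\rho$ tend to $1$. In this regime we determine the leading term of the minimum average latency over all scheduling policies.

For memoryless service of mean one, with $\beta=m/k$, the minimum is asymptotic to $\frac{1}{\beta\ln\beta}\ln\frac1{1-\rho}$. The best FCFS policy, with or without redundant requests, achieves only $\frac1{\beta-1}\ln\frac1{1-\rho}$. For constant service times the ratio between the two is $\beta$, and for every light-everywhere distribution it lies between these two cases. The lower bounds hold for every $n$. The policy that approaches the minimum sends no redundant requests and never interrupts a job.

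## I. Introduction

A storage system with many servers usually keeps each file on only a few of them. If the file is encoded with an $(m,k)$ Reed–Solomon code, a read needs any $k$ of the $m$ servers that hold it. One way to use this freedom is to send *redundant requests*: queue a job at all $m$ servers, and remove the unfinished jobs once $k$ have completed.

Shah, Lee and Ramchandran [1] analyse redundant requests when all $n$ servers are eligible. Their main result for general $k$ is that sending to all servers minimizes average latency when service is memoryless and removal is free. Their last open problem asks which of their results survive when $m<n$. They simulate this case with uniformly random eligible sets, and latency again falls as redundancy grows.

All the policies in [1] are FCFS. We show that for $m<n$ this restriction is costly. Table I summarizes the results, which concern Poisson arrivals and light-everywhere service in a large system near full load.

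| Service distribution | Best FCFS policy | Best of all policies | Ratio |
|---|---|---|---|
| memoryless | $\frac1{\beta-1}$ | $\frac1{\beta\ln\beta}$ | $\frac{\beta\ln\beta}{\beta-1}$ |
| constant | $\frac1{\beta(1-\sigma)}$ | $\frac1{\beta^2(1-\sigma)}$ | $\beta$ |
| any light-everywhere | $\frac1{\beta(1-\sigma)}$ | $\frac1{\beta\ln(1/\sigma)}$ | $\frac{\ln(1/\sigma)}{1-\sigma}$ |
| Result | Theorem 1 | Theorems 2 and 3 | Corollary 4 |

*Table I. Average latency divided by $\ln\frac1{1-\rho}$, as $n\to\infty$ and then $\rho\to1$. The service time $X$ has mean $1$, $\beta=m/k$, and $\sigma\in(0,1)$ solves $\sigma=E[e^{-\beta(1-\sigma)X}]$. The entries hold for any removal cost.*

The ratio is unbounded in $\beta$, even for memoryless service. Both optima can be approached without redundant requests. In this regime, therefore, the order of service affects the leading term of the optimal latency, and redundancy does not.

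The gap has a simple heuristic explanation. At load $1-\varepsilon$, a server can afford to idle for only a fraction $\varepsilon$ of the time. A server with $y$ requests available to it runs out of work with probability about $\sigma^y$. Under FCFS with latency $T$, the available requests are roughly those of the last $T$ time units. Their number is Poisson with mean $\beta T$, so the server runs out with probability about $e^{-\beta(1-\sigma)T}$.

If every server could instead keep exactly $\beta T$ requests in reserve, this probability would fall to $\sigma^{\beta T}$. The difficulty is that each request must then sit in $m$ reserves at once, and a server that draws on its reserve depletes those of others.

Section II reviews related work and Section III gives the model. Sections IV and V treat FCFS and general policies respectively, and Section VI lists open problems. Appendix A collects facts about light-everywhere distributions, and Appendix B proves the theorems.

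## II. Related Literature

When every server is eligible, optimal and near-optimal replication policies are studied in [1]–[4]. For nested eligible sets, $k=1$ and memoryless service, serving the least flexible request first is optimal [5], [6]. Random eligible sets are not nested, and Anton, Righter and Verloop [6] note that optimal policies for non-nested systems should depend on the state.

For random eligible sets, the analytical work we know of evaluates particular policies. These include joining the shortest of $m$ queues [7], [8] and FCFS sending to all [9]. Shneer and Stolyar [10] prove asymptotic independence of workloads for a class of such FCFS policies.

The closest result is due to Hellemans and Van Houdt [11]. For memoryless service they obtain the constant $1/(\beta-1)$ for assigning jobs to the $k$ least-loaded eligible servers, and for sending to all when $k=1$. To our knowledge this was the best constant known in this model, and no matching lower bound over all policies was known. Theorem 1 is a modest extension of their result. The main contributions here are Theorems 2 and 3.

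Sanders [12] proposed deferring scheduling decisions in disk arrays with random redundant placement, and studied the resulting delays near capacity by simulation. Akbarpour, Li and Oveis Gharan [13] show that waiting helps in dynamic matching markets. Logarithmic lower bounds for online policies also arise in admission control [14].

Our construction borrows two familiar devices: balancing loads with a small fraction of flexible arrivals [15], and work stealing [16]. The lower bounds use the standard method of exponential test functions.

## III. System Model

We use the terminology of [1]. Fix integers $1\le k<m\le n$ and put $\beta=m/k$. Requests, called *batches*, arrive at an initially empty system as a Poisson process of rate $\rho n/k$, where $\rho=1-\varepsilon\in(0,1)$. Each batch has an independent, uniformly random list $(j_1,\dots,j_m)$ of distinct *eligible* servers. Each eligible server can serve at most one *job* of the batch, and the batch departs when $k$ jobs are complete. Removing a job from service may force its server to idle for a while, which is the *removal cost*.

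Each pair of a batch and an eligible server has its own service time. These times are i.i.d. copies of a variable $X$ with $E[X]=1$. Throughout, $X$ is *light-everywhere*:
$$P(X>a+b)\le P(X>a)\,P(X>b)\qquad(a,b\ge0).$$
Examples are the exponential, shifted exponential, uniform and constant distributions.

A *policy* decides at each moment which job, if any, each server works on. It may suspend and resume jobs, randomize, and use the system parameters and the whole observed past. It does not see future arrivals or the service times of unfinished jobs. If $N(t)$ is the number of batches present, the *average latency* is defined through Little's law:
$$\mathsf{Lat}=\limsup_{t\to\infty}\frac{k}{\rho n t}\int_0^tE[N(u)]\,du .$$

**Definition 1 (FCFS policy).** A policy is FCFS if (i) no server works on a batch after having worked on a later one, and (ii) the service that a batch receives does not depend on later batches.

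This class contains the centralized and distributed policies of [1], with any request-degree $r\in\{k,\dots,m\}$. The degree, and in the distributed case the servers, may be chosen adaptively when each batch arrives.

**Example 1.** Let $m=2$ and $k=1$. Batches $A$, $B$, $C$ wait in that order, with eligible sets $\{1,2\}$, $\{1,3\}$, $\{1,3\}$, and server 1 becomes free. Under FCFS it takes $A$, the only batch that server 2 can serve. Taking $B$ would leave an untouched batch for each of the three servers.

Let $\phi(s)=E[e^{-sX}]$. The function $s-\beta(1-\phi(s))$ is strictly convex, vanishes at $0$ with slope $1-\beta<0$, and tends to infinity. It therefore has a unique positive zero $\omega$, and is negative on $(0,\omega)$ and positive beyond. Put
$$\sigma=\phi(\omega)=1-\frac{\omega}{\beta},\qquad \Gamma(s)=\frac{s}{s-\beta(1-\phi(s))}\quad(s>\omega).$$

## IV. Analytical Results for FCFS Policies

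**Theorem 1 (FCFS, light-everywhere service, any removal cost).** *For every $n\ge m$, every $\varepsilon\in(0,1)$ and every $s>\omega$, every FCFS policy has*
$$\mathsf{Lat}\ge\frac1s\ln\frac1{m\,\Gamma(s)\,\varepsilon}.$$
*The centralized FCFS policy without redundancy, in which the first $k$ eligible servers to reach a batch serve it, has*
$$\limsup_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \frac{\mathsf{Lat}}{\ln(1/\varepsilon)}\le\frac1\omega=\frac1{\beta(1-\sigma)}.$$

Since $s$ may be arbitrarily close to $\omega$, the two bounds match to leading order.

## V. Analytical Results for General Policies

The next theorem limits what any policy can gain over FCFS.

**Theorem 2 (any policy, light-everywhere service, any removal cost).** *For every $n\ge m$, every $\varepsilon\in(0,1)$ and every $s>\omega$, every policy has*
$$\mathsf{Lat}\ge\frac{1}{\beta\ln(1/\phi(s))}\,\ln\frac1{\Gamma(s)\,\varepsilon}.$$

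We now construct a policy that matches this bound.

**Parameters.** Fix $z\in(\sigma,1)$ and $\delta\in(0,1/20)$. Since $\beta(1-z)\in(0,\omega)$, we have $\phi(\beta(1-z))<z$. Choose $w\in(0,\beta(1-z))$ with $\phi(w)<z$, and put $\nu=(\beta(1-z)-w)/2$. Choose $C_0\ge2$ with $e^{-\nu C_0}\le z^\beta$, and put $\eta=\delta/(2C_0\beta)$.

Define $T$ by $z^{(\beta-5\delta)T}=\varepsilon$, and set
$$d=\lfloor(\beta-2\delta)T\rfloor,\qquad q=(1+12\delta)T,\qquad A=C_0T,$$
$$M=\Big\lceil\frac{T^{3/4}}{\varepsilon A}\Big\rceil,\qquad H=q+MA,\qquad L=\frac{\varepsilon H}3=\Theta(T^{3/4}).$$
Here $T$ is roughly the target latency, $d$ is the size of a reserve, and $q$ is the typical queue length.

**Cycles and blocks.** Time is divided into *cycles* of length $H$, and is measured from the start of the current cycle. Put $t_{-1}=0$ and $t_\ell=q+\ell A$ for $0\le\ell\le M$. For $0\le\ell<M$, *block* $\ell$ is $(t_\ell,t_{\ell+1}]$ and its *window* is $J_\ell=(t_{\ell-1},t_{\ell+1}]$. A window has length at most $2A$.

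**Ticks.** Each server runs through back-to-back periods. In a period it either serves one job to completion or idles for an independent copy of $X$. The end of a period is a *tick*. The ticks of the servers thus form independent renewal processes, independent of the arrivals.

**Pending jobs.** Each batch creates exactly $k$ jobs. Until it is started, a job is *pending* at some eligible server. Let $Q_i(t)$ count the current cycle's jobs pending at server $i$, and put $\mu(t)=q-\varepsilon t$. Server $i$ is *high* if $Q_i(t)>\mu(t)+L$, and *low* if $Q_i(t)<q-\delta T$. Each batch is independently declared *flexible* with probability $\eta$.

**Reserves.** The *reserve* of $i$ at time $t$ consists of those among the current cycle's last $d$ batches eligible for $i$ that arrived after $t-A$. This definition ignores whether they have been served. A batch is *free* if it is in no reserve. It is *open to $i$* if it has a pending job, $i$ is eligible, and $i$ has not started a job of it.

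**Licences.** Server $i$ keeps four counts.

| Count | Events counted | Nominal rate |
|---|---|---|
| $S_i$ | ticks of $i$ | $1$ |
| $a_i$ | batches eligible for $i$ | $\rho\beta$ |
| $b_i$ | batches with $i\in\{j_1,\dots,j_k\}$ | $\rho$ |
| $f_i$ | flexible batches eligible for $i$ | $\eta\rho\beta$ |

The server is *irregular* in an interval if, on some subinterval, one of these counts differs from its nominal rate times the length by more than $\delta T$. At time $t$ in block $\ell$, it is *licensed* if it is irregular in $(t_{\ell-1},t]$, or if $\ell\ge1$ and it was low at $t_{\ell-1}$.

> **Algorithm 1: Scheduling with reserves**
>
> **On** arrival of a batch at time $t$: place one pending job at each of $j_1,\dots,j_k$. If the batch is flexible, $t>q$, and just before the arrival $j_1$ was high and $j_m$ was not, move the job at $j_1$ to $j_m$.
>
> **On** a tick of $i$ at $t\le q$: start the first job in the *carry-over queue* of $i$, if there is one.
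>
> **On** a tick of $i$ at $t>q$:
> 1. If a job pending at $i$ belongs to a free batch, start the oldest such job.
> 2. Otherwise, if $i$ is licensed and its reserve contains a batch open to $i$, *raid* the oldest such batch. That is, start its job pending at $i$ if there is one, and otherwise take one of its pending jobs from another server and start it at $i$.
> 3. Otherwise the tick is *lost*, and $i$ idles for a period.
>
> **At** $t=H$: move each pending job to its server's carry-over queue and begin a new cycle.

The $k$ jobs of a batch are always at distinct eligible servers. No job is interrupted, so removal costs never arise.

**Theorem 3 (no redundancy, light-everywhere service, large system, high load).** *For every $z\in(\sigma,1)$ and $\delta\in(0,1/20)$, Algorithm 1 has*
$$\limsup_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \frac{\mathsf{Lat}}{\ln(1/\varepsilon)}\le\frac{1+16k\delta}{(\beta-5\delta)\ln(1/z)}.$$

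Let $\mathsf{Lat}^*$ and $\mathsf{Lat}^{\rm FCFS}$ be the infima of the average latency over all policies and over FCFS policies.

**Corollary 4 (light-everywhere service, any removal cost, large system, high load).** *Take either $\liminf$ or $\limsup$ as $n\to\infty$, and then let $\varepsilon\to0$. Then*
$$\frac{\mathsf{Lat}^*}{\ln(1/\varepsilon)}\to\frac1{\beta\ln(1/\sigma)},\qquad \frac{\mathsf{Lat}^{\rm FCFS}}{\mathsf{Lat}^*}\to\frac{\ln(1/\sigma)}{1-\sigma}\in\Big[\frac{\beta\ln\beta}{\beta-1},\ \beta\Big].$$
*Memoryless service attains the left endpoint, and constant service attains the right endpoint.*

The simulation in [1] uses $m=10$, $k=5$ and memoryless service. For these values the limiting ratio is $2\ln2\approx1.39$. The corollary makes no claim about the particular size $n=20$ simulated there.

## VI. Conclusions and Open Problems

With random eligible sets, FCFS sending to all is not optimal among all policies, even for memoryless service and free removal. For light-everywhere service in large systems near full load, we have determined how much can be gained over the best FCFS policy. Several questions remain.

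- Algorithm 1 was designed for its proof, which needs very small $\varepsilon$ and gives no explicit bound on $n$. Does a simple rule, such as serving the batch whose other servers have the largest backlogs, achieve the same constant?
- How much can be gained at moderate loads, or when $\varepsilon\to0$ together with $1/n$?
- What is the minimum latency for heavy-everywhere service, where redundant requests can raise capacity?
- What changes when some files are more popular than others, so that eligible sets are not uniform?

## Appendix A: Light-Everywhere Distributions

The following facts are standard, and we include short proofs for completeness.

**Proposition 5.** *(a) $E[\min(X,x)]\ge P(X\le x)$ for all $x\ge0$. (b) $X$ has a finite exponential moment. (c) $e^{-\omega}\le\sigma\le1/\beta$.*

**Proposition 6.** *Let $S$ count the ticks of a renewal process with periods distributed as $X$. There are constants $C,c>0$ such that, conditionally on the past of $S$ up to time $u$, for all $\tau\ge0$ and $x>0$:*

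*(a) $|E[S(u,u+\tau]]-\tau|\le1$;*

*(b) $P(|S(u,u+\tau]-\tau|>x)\le C e^{-cx^2/(\tau+x)}$;*

*(c) $E[z^{-S(u,u+\tau]}]\le Ce^{w\tau}$, for $z$ and $w$ as in Section V.*

*Proof of Proposition 5.* (a) We have $1-E[\min(X,x)]=\int_0^\infty P(X>x+a)\,da\le P(X>x)$.

(b) Markov's inequality gives $P(X>2j)\le P(X>2)^j\le2^{-j}$.

(c) The first inequality is Jensen's. Averaging (a) over an exponential $x$ of rate $\omega$ gives $(1-\sigma)/\omega\ge\sigma$, and the left side equals $1/\beta$. ∎

*Proof of Proposition 6.* Let $N_0(\tau)$ be the number of ticks by time $\tau$ from a fresh start. The residual period at $u$ is stochastically at most $X$. Hence $S(u,u+\tau]$ lies stochastically between $N_0(\tau)$ and $1+N_0(\tau)$.

Wald's identity gives $E[N_0(\tau)]\ge\tau-1$. Applying Proposition 5(a) to each period and summing gives $E[N_0(\tau)]\le\tau$. This proves (a).

Since $\{N_0(\tau)\ge j\}=\{X_1+\dots+X_j\le\tau\}$, part (b) follows from Bernstein's inequality. This event has probability at most $e^{w\tau}\phi(w)^j$, so $E[z^{-N_0(\tau)}]\le e^{w\tau}\sum_j(\phi(w)/z)^j$. This proves (c). ∎

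## Appendix B: Proofs

Both lower bounds come from one inequality, Lemma 7, applied to two different notions of a server's workload. For the construction, we first identify the ways in which a tick can be lost. We then show that few servers are low, so that few may raid. Finally we show that raids are extremely unlikely to remove a constant fraction of a reserve.

Call processes $W_1,\dots,W_n\ge0$ with $W_i(0)=0$ *workloads* if the following hold.

- $W_i(t)$ is determined by the batches that have arrived by time $t$, their service times, and randomness independent of the batches.
- $W_i$ decreases at unit rate while server $i$ is working.
- $W_i$ increases only at the arrival of a batch eligible for $i$, and then by at most that batch's service time at $i$.

**Lemma 7.** *If $\mathsf{Lat}<\infty$, there is a sequence of times $t\to\infty$ along which, for any workloads and any $s>\omega$,*
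$$\frac1{nt}\sum_i\int_0^tE[e^{-sW_i(u)}]\,du\le\Gamma(s)\,\varepsilon+o(1).$$

*Proof.* Since $\mathsf{Lat}<\infty$, we can choose the sequence so that $E[N(t)]$ is bounded.

Fix a job with service time $X$, and let $Z$ be the service it would receive by time $t$ if $X$ were infinite. Then $Z$ is independent of $X$. The job receives $\min(X,Z)$, and it is complete by $t$ exactly when $X\le Z$. By Proposition 5(a), the expected total working time is at least the expected number of completed jobs, which is at least $\rho nt-kE[N(t)]$. So the expected total non-working time is at most $\varepsilon nt+O(1)$.

Let $V_i=e^{-sW_i}\le1$. It grows at rate $sV_i$ while $i$ works. An arrival with service time $X$ at $i$ lowers it by at most $V_i(1-e^{-sX})$. Since $V_i(t)\le V_i(0)$, and eligible arrivals are Poisson with rate at most $\beta$,
$$0\ge\big(s-\beta(1-\phi(s))\big)\int_0^tE[V_i(u)]\,du-s\,E[\text{non-working time of }i].$$
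Summing over $i$ proves the lemma. ∎

**Proof of Theorem 1 (FCFS).** *Lower bound.* Assume $\mathsf{Lat}<\infty$. Let $W_i(t)$ be the time that $i$ will spend after $t$ working on batches that arrived by $t$. By Definition 1(ii), these are workloads.

By Definition 1(i), a batch arriving at time $u$ has latency $D\ge\min_iW_i(u-)$, with the minimum taken over its eligible servers. Hence for any $y>0$,
$$e^{-s\min(D,y)}\le e^{-sy}+\sum_{i\text{ eligible}}e^{-sW_i(u-)}.$$
Average this over the arrivals in $[0,t]$. By Lemma 7 the result is at most $e^{-sy}+m\Gamma(s)\varepsilon+o(1)$. The sum of $\min(D,y)$ over these arrivals is at most $\int_0^{t+y}N(u)\,du$. Jensen's inequality therefore gives $e^{-s\,\mathsf{Lat}}\le e^{-sy}+m\Gamma(s)\varepsilon$. Let $y\to\infty$.

*Upper bound.* The policy is equivalent to placing the $k$ jobs, on arrival, at the $k$ eligible servers with the least unfinished work. Let $W_1,\dots,W_m$ now denote the stationary unfinished work at $m$ random distinct servers, with order statistics $W_{(1)}\le\dots\le W_{(m)}$.

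We use the following result of [10, Section 5.2, Theorem 1 and Corollary 2]. The system is positive recurrent for every $n$. As $n\to\infty$, the vector $(W_1,\dots,W_m)$ converges in distribution to i.i.d. copies of a finite variable $W^*$, which has $P(W^*=0)=\varepsilon$ and no other atom.

Let $\Delta$ be the mean of all $m$ values minus the mean of the $k$ smallest, so that $\Delta\ge(W_{(m)}-W_{(1)})/(mk)$. Given the state, the drift of the average squared unfinished work is the conditional expectation of
$$-2\varepsilon W_1-2\rho\Delta+\rho E[X^2].$$
The drift of the average cube is at most that of $-3\varepsilon W_1^2+3W_1E[X^2]+E[X^3]$. The Foster–Lyapunov moment bound then gives
$$E[W_{(m)}-W_{(1)}]\le C_1:=mkE[X^2]/2,$$
and bounds $E[W_1]$ and $E[W_1^2]$ uniformly in $n$. Thus $E[W_1]\to E[W^*]$, and $\mathsf{Lat}\le E[W_{(m)}]+k\le E[W_1]+C_1+k$.

Fix $s\in(0,\omega)$. Choose $\gamma>0$ so that $\rho\beta(1-\gamma)^{m-1}(1-\phi(s))\ge s$ whenever $\varepsilon<\gamma$. Let $x$ satisfy $P(W^*\le x)=\gamma$. Stationarity of the exponential test function gives
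$$s\big(E[e^{-sW_1}]-\varepsilon\big)=\frac\rho k(1-\phi(s))\sum_{j\le k}E[e^{-sW_{(j)}}].$$
Let $n\to\infty$. On the right, keep only the term $j=1$, on the event that exactly one of the $m$ values is at most $x$. This yields
$$E[e^{-sW^*}]-\varepsilon\ge E[e^{-sW^*};W^*\le x].$$
Hence $\varepsilon\le e^{-sx}$. The bound on the range gives $\gamma E[(W^*-x)^+]\le C_1$, so $E[W^*]\le s^{-1}\ln(1/\varepsilon)+C_1/\gamma$. Let $\varepsilon\to0$ and then $s\uparrow\omega$. ∎

**Proof of Theorem 2 (any policy).** Assume $\mathsf{Lat}<\infty$. Let $Y_i(t)$ count the batches present for which $i$ is eligible and has not completed a job. Let $W_i(t)$ be their total remaining service time at $i$. These are workloads.

Given the observed past, the remaining times are independent, and each is stochastically at most $X$. So $E[e^{-sW_i}]\ge E[\phi(s)^{Y_i}]$.

Since $\sum_iY_i\le mN$, the average of $E[Y_i]$ over servers and over $[0,t]$ is at most $\beta\,\mathsf{Lat}+o(1)$. Lemma 7 and Jensen's inequality give $\phi(s)^{\beta\,\mathsf{Lat}}\le\Gamma(s)\varepsilon$. ∎

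**Proof of Theorem 3 (Algorithm 1).** We take $\varepsilon$ small, and then $n$ large depending on $\varepsilon$. Constants $C,c>0$ may depend on $m,k,\delta,z$ and the law of $X$.

A quantity is *negligible* if it is $O(e^{-KT})$ for every fixed $K$. Since $H$, $M$ and $1/\varepsilon$ are at most $e^{CT}$, multiplying by powers of them preserves negligibility. Any quantity that vanishes as $n\to\infty$ can be made negligible by the choice of $n$.

Steps 1–5 concern a single cycle. All probabilities in them are conditional on the observed past at the start of the cycle, and all bounds are uniform in that past.

*Step 1: How a tick can be lost.* For each block $\ell$ we make three definitions.

- A server is *suspect* if it is licensed at $t_{\ell+1}$. This includes every server licensed earlier in the block.
- Let $E_{i,\ell}$ count the batches arriving in $J_\ell$ that are eligible for $i$ and for some other server that is suspect in block $\ell$. Put $E_{i,-1}=0$. Server $i$ is *exposed* if $\max(E_{i,\ell-1},E_{i,\ell})>\delta T$.
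- Server $i$ is *starved* if some $(u,t]\subseteq J_\ell$ has $S_i(u,t]-a_i(u,t]\ge d-2\delta T$, or has length $A$ and $S_i(u,t]-a_i(u,t]\ge-2\delta T$.

A batch raided in block $\ell$ arrived in $J_\ell$, and its raider is suspect. Consequently:

$(*)$ If $i$ is not exposed in block $\ell$, then other servers raid at most $2\delta T$ batches eligible for $i$ during $J_\ell$.

**Lemma 8.** *Suppose that $i$ is not exposed in block $\ell$ and ticks at a time $t$ in that block.*

*(a) If $i$ is unlicensed, or is high and regular in $(t_{\ell-1},t]$, then rule 1 applies.*

*(b) If the tick is lost, then either $\ell=0$ and $i$ is irregular in $J_0$, or $\ell\ge1$ and $i$ is starved in block $\ell$.*

*Proof.* (a) In both cases $i$ is regular in $(t_{\ell-1},t]$, so $f_i(t_{\ell-1},t]\le2A\eta\beta+\delta T=2\delta T$.

We count the jobs pending at $i$ whose batches are not free. At most $(b_i+f_i)(t-T,t]\le(1+3\delta)T$ of them arrived in $(t-T,t]$. Any older one is in the reserve of a server $j$ with
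$$a_j(t-T,t]<d\le\rho\beta T-\delta T.$$
Such a $j$ is irregular, so $j\ne i$ and the batch is counted in $E_{i,\ell}$. The total is thus at most $(1+4\delta)T$, and it suffices to show that $Q_i$ exceeds this.

If $i$ is high, then $Q_i>q-2L$, which is enough. If $i$ is unlicensed and $\ell\ge1$, then by $(*)$,
$$Q_i\ge q-\delta T+(b_i-f_i-S_i)(t_{\ell-1},t]-2\delta T\ge q-7\delta T-2\varepsilon A>(1+4\delta)T.$$
For $\ell=0$, the same bound follows from $Q_i\ge(b_i-f_i)(0,t]-S_i(q,t]-2\delta T$.

(b) By (a), $i$ is licensed, which settles the case $\ell=0$. Let $\ell\ge1$. No batch in the reserve of $i$ is open to $i$ at the tick. Rule 1 never touches a batch that is in a reserve. So a batch that stopped being open to $i$ while in its reserve was raided, either by $i$ or by another server.

Consider the batches eligible for $i$ that arrived in $(t-A,t]$. If all of them stopped being open while in the reserve, then $(*)$ gives $a_i(t-A,t]\le S_i(t-A,t]+2\delta T$, and $i$ is starved.

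Otherwise take the latest one that did not. It was pushed out of the reserve, still open, by the $d$th subsequent eligible arrival, at some time $u\le t$. Before $u$, server $i$ raided no later batch, because it always raids the oldest open one. Hence each of the $d+a_i(u,t]$ later batches was raided either by $i$ during $(u,t]$ or by another server. By $(*)$, $d+a_i(u,t]\le S_i(u,t]+2\delta T$, and again $i$ is starved. ∎

*Step 2: Estimates for one server.* Proposition 6(b), its analogue for Poisson counts, and a union bound over intervals with integer endpoints give
$$P(i\text{ is irregular in }J_\ell)\le e^{-cT}.\tag{1}$$
This bound also holds with the threshold $\delta T-1$ in place of $\delta T$, and conditionally on the past at $t_{\ell-1}$.

Put $K_{i,\ell}=S_i(J_\ell)+a_i(J_\ell)$. Splitting according to whether $K_{i,\ell}>T^2$ gives, for every event $F$,
$$E[K_{i,\ell};F]\le E[K_{i,\ell}^2;F]\le T^4P(F)+e^{-cT^2}.\tag{2}$$

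By Proposition 6(c) and the independence of ticks and arrivals,
$$E\big[z^{-(S_i-a_i)(u,t]}\big]\le Ce^{(w-\rho\beta(1-z))(t-u)}\le Ce^{-\nu(t-u)}.$$
Round the endpoints to integers, outward for $S_i$ and inward for $a_i$. This changes only $C$, and leaves $O(T^2)$ intervals. Markov's inequality and $e^{-\nu A}\le z^{\beta T}$ give
$$P(i\text{ is starved in block }\ell)\le CT^2z^{(\beta-4\delta)T}=CT^2z^{\delta T}\varepsilon.\tag{3}$$

Define
$$\Lambda_i=K_{i,0}\mathbf 1\{i\text{ irregular in }J_0\}+\sum_{1\le\ell<M}K_{i,\ell}\mathbf 1\{i\text{ starved in block }\ell\}.$$
Since $M\varepsilon=O(1)$, the bounds (1)–(3) give $E[\Lambda_i]\to0$ as $\varepsilon\to0$.

We will also use a law of large numbers. For fixed $\varepsilon$, two given servers share a batch during the cycle with probability $O(1/n)$. So the counts of any fixed number of servers can be coupled to independent ones, with error probability $O(1/n)$. Consider a quantity that depends only on the four counts of server $i$ and has a fourth moment bounded in $n$. Its average over $i$ then has variance tending to $0$ as $n\to\infty$.

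*Step 3: Exposure is negligible.* Put $\theta=6L/(\delta T)=O(T^{-1/4})$.

**Lemma 9.** *Suppose that $\ell=0$, or that at most $\theta n$ servers are low at $t_{\ell-1}$. Given the past at $t_{\ell-1}$, the probability that $E_{i,\ell}>\delta T$ is negligible.*

*Proof.* Let $h=\lceil\delta T\rceil$. The probability is at most $E\big[\binom{E_{i,\ell}}h\big]$. The multivariate Mecke formula [17, Chapter 4] evaluates an expected sum over $h$-tuples of Poisson points by inserting $h$ independent points into the process. It gives
$$E\Big[\binom{E_{i,\ell}}h\Big]\le\frac{(2A\beta)^h}{h!}\,p,$$
where $p$ is the probability that each of $h$ inserted batches, eligible for $i$ and otherwise uniformly random in $J_\ell$, has another eligible server that is suspect.

With probability $1-O(1/n)$, these $h(m-1)$ other servers are distinct, so each receives just one inserted batch. Such a server is suspect only if $\ell\ge1$ and it was low at $t_{\ell-1}$, or if its original counts are irregular with threshold $\delta T-1$. The servers are uniformly random, and their counts are asymptotically independent. By (1),
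$$p\le\big(m(\theta+e^{-cT})\big)^h+O(1/n).$$
Using $h!\ge(h/e)^h$, the required probability is at most $(CT^{-1/4})^h$ plus a term that vanishes as $n\to\infty$. ∎

*Step 4: High servers drain.* Call the system *level* at time $t$ if $|n^{-1}\sum_iQ_i(t)-\mu(t)|\le L/2$. By Markov's inequality, at least $nL/(4T)$ servers are then not high. So, given $j_1$, the server $j_m$ of a new batch is not high with probability at least $\alpha:=L/(5T)$.

For the analysis only, we *mark* some of the flexible batches that arrive after time $q$. Using extra randomness, we mark each with conditional probability exactly $\alpha$, given the past, its arrival time and $j_1$. We arrange that, while the system is level, $j_m$ is not high for any marked batch. Let $g_i$ count the marked batches with $j_1=i$. The $g_i$ are independent Poisson processes of rate $\kappa=\rho\eta\alpha/k=\Theta(T^{-1/4})$.

For $t\in\{t_0,\dots,t_M\}$, and with suprema over $u\in[q,t]$, define
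$$\begin{aligned}G_i(t)={}&(b_i(0,q]-\rho q)^++\sup_u\{b_i(u,t]-(\rho+\tfrac\kappa4)(t-u)\}\\&+\sup_u\{(1-\tfrac\kappa4)(t-u)-S_i(u,t]\}+\sup_u\{\tfrac{3\kappa}4(t-u)-g_i(u,t]\}\\&+\max_{0\le\ell:\,t_\ell<t}\big(K_{i,\ell}\mathbf 1\{i\text{ irregular in }J_\ell\}-\tfrac\kappa4(t-t_{\ell+1})\big)^+ ,\end{aligned}$$
where an empty maximum is zero.

**Lemma 10.** *We have $E[G_i(t)^2]\le CT$. If the system is level throughout $[q,t]$, then*
$$Q_i(t)\le\mu(t)+L+1+G_i(t)+\sum_{0\le\ell:\,t_\ell<t}K_{i,\ell}\mathbf 1\{i\text{ exposed in block }\ell\}.$$

*Proof.* The first term of $G_i$ has second moment $O(T)$. By Proposition 6(b), its Poisson analogue, and a union bound over integer lengths $\tau$, each supremum exceeds $x$ with probability at most
$$\sum_{\tau\ge0}Ce^{-c\kappa(x+\kappa\tau)}\le C\kappa^{-2}e^{-c\kappa x}.$$
Its second moment is therefore $O(\kappa^{-2}\ln^2T)=O(T)$.

In the last term, the $O(T^2)$ blocks with $t-t_{\ell+1}\le T^3$ contribute $o(1)$ to the second moment, by (1) and (2). An earlier block contributes only if $K_{i,\ell}>T^2$, so all earlier blocks together contribute at most $Me^{-cT^2}$.

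For the second claim, suppose that $i$ is high at $t$. Let $u$ be the supremum of the times in $[q,t]$ at which $i$ either is not high or has a tick where rule 1 does not apply. Take $u=q$ if there are none.

During $(u,t]$, no job is moved to $i$, the job of every marked batch with $j_1=i$ is moved away, and every tick of $i$ removes a pending job. Hence $Q_i-\mu$ increases by at most
$$(b_i-g_i-S_i)(u,t]+\varepsilon(t-u).$$
This is at most the sum of the three suprema, minus $\kappa(t-u)/4$.

At time $u$, one of three cases holds.

- $Q_i(u)\le\mu(u)+L+1$.
- $u=q$, and $Q_i(u)-\mu(u)=b_i(0,q]-\rho q$.
- Server $i$ is high and rule 1 fails, in some block $\ell$. All its pending jobs then belong to batches in reserves, so $Q_i(u)\le K_{i,\ell}$. By Lemma 8(a), $i$ is exposed in block $\ell$ or irregular in $J_\ell$. Also $t-u\ge t-t_{\ell+1}$ and $\mu(u)\ge0$.

Each case gives the stated bound. ∎

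*Step 5: Few servers are ever low.* Let $\ell^*$ be the first index $\ell\ge0$ such that more than $\theta n$ servers are low at $t_\ell$, with $\ell^*=M$ if there is none. Put
$$\Xi_i=\sum_{0\le\ell<\ell^*}K_{i,\ell}\mathbf 1\{i\text{ exposed in block }\ell\}.$$
If $\ell<\ell^*$, the hypothesis of Lemma 9 holds for block $\ell$ and all earlier blocks. By that lemma and (2), $E[\Xi_i^2]$ is negligible.

Write $\langle\cdot\rangle$ for the average over servers. Let $\mathcal G$ be the event that all of the following hold.

1. $|\langle b_i(0,t]-S_i(q,t]\rangle-\mu(t)|\le L/4$ for all $t\in[q,H]$.
2. $\langle\Lambda_i\rangle\le1$.
3. $\langle G_i(t_\ell)\rangle\le L$ for $0\le\ell\le M$.
4. $\langle\Xi_i\rangle\le1$.

Conditions 1–3 hold with probability tending to $1$ as $n\to\infty$, by the law of large numbers in Step 2. For condition 1, use Proposition 6(a) on a grid of unit spacing, and monotonicity of the counts between grid points. For condition 3, use $E[G_i]=O(\sqrt T)=o(L)$, and treat the term involving $g_i$ separately by independence. Condition 4 fails with negligible probability, by Markov's inequality. Thus $P(\mathcal G^c)$ is negligible.

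Assume that $\mathcal G$ holds. The number of pending jobs at time $t\ge q$ equals $\sum_i(b_i(0,t]-S_i(q,t])$ plus the number of lost ticks. By Lemma 8(b), at most $\sum_i(\Lambda_i+\Xi_i)\le2n$ ticks are lost by time $t_{\ell^*}$. So the system is level throughout $[q,t_{\ell^*}]$.

At time $t_{\ell^*}$, Lemma 10 gives $\langle(Q_i-\mu)^+\rangle\le2L+2$. Since the system is level, $\langle(\mu-Q_i)^+\rangle\le3L$. A low server has $\mu-Q_i>\delta T-3L\ge\delta T/2$, so at most $\theta n$ servers are low at $t_{\ell^*}$. This forces $\ell^*=M$.

We conclude that on $\mathcal G$ the system is level throughout $[q,H]$, and at most $\theta n$ servers are low at each of $t_0,\dots,t_M$. Since $\mu(H)=q-3L$, we also have
$$Q_i(H)\le q-2L+1+G_i(H)+\Xi_i+a_i(0,H]\,\mathbf 1_{\mathcal G^c}.\tag{4}$$
The last term has negligible second moment, by the Cauchy–Schwarz inequality. Similarly, $E[\langle Q_i(t)\rangle]\le q+L$ at every time in the cycle.

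*Step 6: The carry-over queues.* Let $U$ be the amount by which the carry-over queue of $i$ exceeds $q$ at the start of a cycle, or $0$ if it does not. Let $U'$ be the same quantity for the next cycle. After time $q$, the queue holds at most $U+(q-S_i(0,q])^+$ jobs. By (4),
$$U'\le(U-2L+\xi)^+,$$
where $\xi\ge0$ has conditional second moment at most $CT\le L^2$. Therefore
$$E[U'^2\mid\text{past}]\le U^2-2LU+5L^2.$$
Summing over cycles shows that the long-run average of $E[U]$ is at most $5L/2$. The expected time-average length of the carry-over queue is thus at most $q^2/H+O(L)=O(L)$.

Together with Step 5, this shows that the expected time-average number of unstarted jobs per server is at most $q+O(L)$.

*Step 7: From jobs to batches.* Put $T_-=(1-4\delta)T$. Call a job *early* if it starts when its batch has age at most $T_-$.

An early start in a block is made by a suspect server. This is immediate for a raid. Under rule 1, the batch has left the reserve of $i$, so $a_i(t-T_-,t]\ge d>\rho\beta T_-+\delta T$ and $i$ is irregular.

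By (1) and (2), irregular servers account for $o(1)$ expected ticks per server per block. By Proposition 6(a), servers that were low at $t_{\ell-1}$, for $\ell\ge1$, account for at most $(A+1)(\theta+P(\mathcal G^c))$. The interval $(0,q]$ adds at most $q+1$ expected ticks per server per cycle. Early starts therefore occur at an average rate of $o(1)$ per server.

Jobs arrive at rate $\rho$ per server. So the average number of unstarted jobs of age at most $T_-$ is at least $\rho T_--o(T)$ per server. By Step 6, the average number of older unstarted jobs is at most $q-T_-+o(T)=16\delta T+o(T)$ per server.

Every batch present has age at most $T_-$, or has a job in service, or has an older unstarted job. Hence
$$\mathsf{Lat}\le T_-+\frac k\rho\big(1+16\delta T+o(T)\big)\le(1+16k\delta+o(1))\,T.$$
Substituting $T=\ln(1/\varepsilon)/((\beta-5\delta)\ln(1/z))$ completes the proof. ∎

**Proof of Corollary 4.** After taking the limits in $n$ and $\varepsilon$, let $s\downarrow\omega$ in Theorems 1 and 2, and let $\delta\downarrow0$ and $z\downarrow\sigma$ in Theorem 3. This gives both limits.

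The ratio $\ln(1/\sigma)/(1-\sigma)$ is decreasing in $\sigma$, and it equals $\beta\ln(1/\sigma)/\omega$. Proposition 5(c) therefore gives the two endpoints. They are attained because $\sigma=1/\beta$ for memoryless service and $\sigma=e^{-\omega}$ for constant service. ∎
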